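\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Proposition}
\newtheorem{question}{Question}
\newtheorem{defn}{Definition}
\newtheorem{asspt}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof That Conservative Agents Learn in Non-Bayesian Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-Bayesian social learning, each agent averages its own Bayesian posterior with the beliefs of its neighbors. Liu, Yan, Cheng and Zhao allowed the agents' signal models to be wrong. Their main theorem says that a strongly connected network still learns the real state almost surely if all agents are ``conservative.'' This paper proves that theorem, under the same assumptions, by following one quantity: the odds against the real state. A conservative Bayesian step shrinks the expected odds by a fixed factor, and the odds of an average are at most the average of the odds. The largest expected odds in the network therefore decay geometrically. No martingale convergence theorem, eigenvector, or convergence of forecasts is needed. The same estimate gives an explicit learning speed and covers some networks with agents of other types. A variant shows that two companion statements of Liu et al., on radical agents and on speed, do not hold as stated.
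\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{eople} who try to identify an unknown state of the world rely both on their own observations and on the opinions of others, and they often misjudge what their observations mean. It is natural to ask which errors of judgment a community can tolerate and still reach the truth.

The model of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi \cite{jmst} is a standard setting for this question. In every period an agent applies Bayes' rule to a private signal and mixes the result linearly with its neighbors' beliefs. In \cite{jmst}, every agent knows the signal distribution under the real state. Liu, Yan, Cheng and Zhao \cite{liu} removed this requirement. They call an agent conservative if the likelihood ratio of each wrong state to the real state has mean below one. The answer to their main question, Proposition 3 of \cite{liu}, is that a network of conservative agents learns almost surely.

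Their proof uses four lemmas. It weights the beliefs by a left eigenvector of the influence matrix to obtain a submartingale, applies martingale convergence and dominated convergence for conditional expectations, deduces that the agents' signal forecasts converge, and finally recovers the beliefs from the forecasts. All of these stages can be removed by working with the odds against the real state instead of the belief in it. The contributions of this paper are as follows.

1. We give a short, self-contained proof of the main theorem of \cite{liu} (Proposition \ref{prop:main} below). It consists of Bayes' rule in odds form, the convexity of $1/x$, and a geometric series. The whole argument is in Appendix Sections A and B.

2. We read off from that proof an explicit lower bound on the learning rate (Proposition \ref{prop:speed}) and a sufficient condition for learning in networks of mixed types (Proposition \ref{prop:mixed}).

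3. We give two-agent counterexamples to Propositions 4 and 5 of \cite{liu} (Propositions \ref{prop:radical} and \ref{prop:fast}). They do not affect the main theorem.

\section{Related Literature}

Linear averaging of opinions goes back to DeGroot \cite{degroot}. For agents with correct signal models, learning under linear averaging is established in \cite{jmst, mj}, and for a diffusion variant in \cite{zs}; see also the book \cite{mbs}. The speed of learning is studied in \cite{jmt, kayaalp}. These convergence theorems assume that the likelihood of the real state is the true signal distribution, which is never the case for a conservative agent. Imperfect models are treated in \cite{nedic}, but under log-linear aggregation, where log belief ratios obey an exact linear recursion. We know of no earlier proof of the theorem considered here other than the one in \cite{liu}.

Both ingredients of our proof have precedents. The first is the behavior of odds under Bayes' rule. It is classical that, with a correct model, the odds against the real state form a supermartingale. Frick, Iijima and Ishii \cite{fii} extend this to misspecified models by bounding a moment of the likelihood ratio. Being conservative is a strict first-moment condition of their kind, and our use of square roots in the counterexamples follows their use of fractional moments.

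The second is the use of Jensen's inequality to pass through the averaging step. In \cite{jmst} this is done with the logarithm of the belief in the real state. Closer to this paper, Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{orc}, building on Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj}, bound the reciprocal of an aggregate by an average of reciprocals. For linear averaging this is the convexity inequality used below. Their agents have correct models, so a Bayesian step only preserves the expected odds, and further arguments are needed to obtain learning. What we add is the observation that, for conservative agents, the two ingredients combine into a strict contraction, which is then the entire proof.

\section{Model, Assumptions and Main Question}

The model is that of \cite{liu}. There are $N$ agents and a finite set $\Theta$ of at least two states. The real state is $\theta_r$.

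\subsection{World and Private Signal Structures}

At each time $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set $S_i$. Its true distribution $g_i$ has full support. Signal profiles are independent over time, but signals within one period may be correlated across agents.

Agent $i$ believes that under state $\theta_m$ its signal has distribution $\ell_i^m$ on $S_i$. No relation between $\ell_i^r$ and $g_i$ is assumed. We take $\ell_i^r(s)>0$ for all $s$, as is needed in \cite{liu} to define the ratios $\ell_i^m/\ell_i^r$. The other likelihoods may have zeros.

\subsection{Learning Rule and Successful Learning}

The belief $\mu_{i,t}$ of agent $i$ at time $t$ is a distribution on $\Theta$, and the initial beliefs $\mu_{i,0}$ are given. From a belief $\mu$ and a signal $s$, agent $i$ forms the posterior $b_i(\mu,s)$ with entries
\[
b_i(\mu,s)(\theta_m)=\frac{\mu(\theta_m)\,\ell_i^m(s)}{\sum_{n}\mu(\theta_n)\,\ell_i^n(s)} .
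\]
The denominator can vanish only if $\mu(\theta_r)=0$. In that case $b_i(\mu,s)$ may be any prescribed distribution. The learning rule is
\begin{equation}\label{eq:rule}
\mu_{i,t+1}=a_{ii}\,b_i(\mu_{i,t},\omega_{i,t+1})+\sum_{j\ne i}a_{ij}\,\mu_{j,t}.
\end{equation}
The influence matrix $A=[a_{ij}]$ is non-negative with row sums one. For $j\neq i$, we have $a_{ij}>0$ exactly when $j$ is a neighbor of $i$. The network \emph{learns} if, for every $i$, the belief $\mu_{i,t}$ converges to the point mass $\mathbf 1_r$ at $\theta_r$.

\subsection{Main Question}

The following are Assumptions 2--4 of \cite{liu}. They are in force throughout.

\begin{asspt}\label{as:self}
Every self-reliance $a_{ii}$ is positive.
\end{asspt}
\begin{asspt}\label{as:prior}
Some agent $i$ has $\mu_{i,0}(\theta_r)>0$.
\end{asspt}
\begin{asspt}\label{as:conn}
The network is strongly connected.
\end{asspt}

\begin{question}\label{q:main}
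Which private signal structures guarantee that the network learns?
\end{question}

\section{Individual Learning}

We begin with a single Bayesian step. For agent $i$, put
\begin{equation}\label{eq:rho}
\rho_i=\max_{m\ne r}\sum_{s\in S_i}g_i(s)\frac{\ell_i^m(s)}{\ell_i^r(s)}>0 .
\end{equation}

\begin{defn}[\cite{liu}]
Agent $i$ is \textbf{conservative} if $\rho_i<1$. It is \textbf{radical} if $\rho_i>1$ and
\[
h_i^m=\sum_{s\in S_i} g_i(s)\log\frac{\ell_i^m(s)}{\ell_i^r(s)}
\]
is negative for all $m\ne r$. It is \textbf{negative} if $h_i^m>0$ for some $m\ne r$.
\end{defn}

In \cite{liu}, the logarithm of the sum in \eqref{eq:rho} is written $k_i^g(\theta_m,\theta_r)$, and we abbreviate it to $k_i^m$. Thus $\rho_i<1$ is their condition that $k_i^m<0$ for all $m\ne r$. Their conservative agents also satisfy $h_i^m<0$, which is automatic because $h_i^m\le k_i^m$ by Jensen's inequality.

\begin{defn}
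For a belief $\mu$ with $\mu(\theta_r)>0$, the \textbf{odds} against the real state are
\[
R(\mu)=\sum_{m\ne r}\frac{\mu(\theta_m)}{\mu(\theta_r)}=\frac1{\mu(\theta_r)}-1 .
\]
\end{defn}

The first expression for $R$ suits Bayes' rule, and the second shows that $R$ is convex.

\begin{theorem}\label{prop:step}
If $\mu(\theta_r)>0$, then
\[
\sum_{s\in S_i}g_i(s)\,R\big(b_i(\mu,s)\big)\le\rho_i\,R(\mu).
\]

Proof: \textnormal{See Appendix, Section A.}
\end{theorem}

Equality holds when $\mu$ is supported on $\theta_r$ and a maximizing state in \eqref{eq:rho}. So an agent is conservative precisely when its Bayesian step contracts the expected odds.

For the examples we use the binary case of \cite{liu}. It has two states with $r=1$, two signals with $g_i=(0.8,0.2)$, and likelihoods $\ell_i^1=(\alpha,1-\alpha)$ and $\ell_i^2=(\beta,1-\beta)$. Table \ref{tb:types} lists the three structures simulated there.

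\begin{table}[t]
\caption{Binary signal structures from \cite{liu}.}\label{tb:types}
\centering
\begin{tabular}{llcccc}
\hline
 & Type & $\alpha$ & $\beta$ & $h_i^2$ & $\rho_i$\\
\hline
$L_{(1)}$ & Conservative & 0.6 & 0.4 & $-0.6\log 1.5$ & $5/6$\\
$L_{(2)}$ & Radical & 0.9 & 0.1 & $-0.6\log 9$ & $17/9$\\
$L_{(3)}$ & Negative & 0.4 & 0.6 & $0.6\log 1.5$ & $4/3$\\
\hline
\end{tabular}
\end{table}

\section{Social Learning}

\subsection{Social Learning of Conservative Agents}

The next statement is the main theorem of \cite{liu} and answers Question \ref{q:main}.

\begin{theorem}[{\cite[Proposition 3]{liu}}]\label{prop:main}
If all agents are conservative and follow \eqref{eq:rule}, then $\mu_{i,t}\to\mathbf 1_r$ almost surely for every $i$.

Proof: \textnormal{See Appendix, Section B.}
\end{theorem}

The reason is simple. Agent $i$ puts weight $a_{ii}$ on a posterior whose expected odds have shrunk by the factor $\rho_i$, and weight $1-a_{ii}$ on existing beliefs. Since $R$ is convex, each period multiplies the largest expected odds in the network by at most
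\begin{equation}\label{eq:q}
q=\max_i\,\big[\,1-a_{ii}(1-\rho_i)\,\big]<1 .
\end{equation}
Connectivity serves only to make every agent's odds finite. The case $N=1$ is the theorem on isolated conservative agents \cite[Proposition 2]{liu}.

\subsection{Social Learning of Radical Agents}

Proposition 4 of \cite{liu} asserts that in a network of radical agents, all agents remain uncertain almost surely. The argument given there examines the one-step drift at exact consensus. The assertion fails in general.

\begin{theorem}\label{prop:radical}
Two radical agents with structure $L_{(2)}$, self-reliance $0.99$ and uniform initial beliefs learn the real state almost surely.

Proof: \textnormal{See Appendix, Section D.}
\end{theorem}

\subsection{Learning Speed}

Following \cite{jmt, liu}, define the belief uncertainty and the learning rate by
\[
e_t=\sum_{i}\big(1-\mu_{i,t}(\theta_r)\big),\qquad
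\lambda=\liminf_{t\to\infty}\frac{|\log e_t|}{t}.
\]

\begin{theorem}\label{prop:speed}
If all agents are conservative, then $\E e_t=O(q^t)$ and $\lambda\ge\log(1/q)$ almost surely, with $q$ as in \eqref{eq:q}.

Proof: \textnormal{See Appendix, Section C.}
\end{theorem}

This guarantee does not depend on the topology. In the other direction, Proposition 5 of \cite{liu} asserts that for a common self-reliance $\gamma$,
\begin{equation}\label{eq:claimed}
\lambda\le\gamma\min_{m\ne r}\sum_i v_i\,|k_i^m| ,
\end{equation}
where $v$ is the stationary distribution of $A$. The last step of that proof uses $h_i^m\ge k_i^m$, whereas Jensen's inequality gives the reverse. The bound can indeed fail.

\begin{theorem}\label{prop:fast}
Two conservative agents with structure $L_{(1)}$, self-reliance $\gamma=0.9999$ and uniform initial beliefs have $\lambda>\log(6/5)$ almost surely. The right side of \eqref{eq:claimed} is $\gamma\log(6/5)$.

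Proof: \textnormal{See Appendix, Section D.}
\end{theorem}

\section{Consideration of Mixed Networks}

Simulations in \cite{liu} indicate that conservative agents can lead negative neighbors to the real state. The proof of Proposition \ref{prop:main} gives a sufficient condition for this. Let $B$ be the matrix obtained from $A$ by replacing each diagonal entry $a_{ii}$ with $a_{ii}\rho_i$.

\begin{theorem}\label{prop:mixed}
If the spectral radius of $B$ is less than one, then the network learns almost surely. This holds in particular if $\rho_i\le1$ for all $i$ and at least one agent is conservative.

Proof: \textnormal{See Appendix, Section E.}
\end{theorem}

An agent with $\ell_i^r=g_i$ has $\rho_i=1$, even if its signals are uninformative. One conservative agent therefore suffices in a network whose other members have correct models.

Negative agents can also be accommodated. Take agent 1 with structure $L_{(1)}$ and $a_{11}=0.9$, and agent 2 with structure $L_{(3)}$ and $a_{22}=0.5$. Then
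\[
B=\begin{bmatrix}3/4&1/10\\ 1/2&2/3\end{bmatrix},\qquad
B\begin{bmatrix}1\\2\end{bmatrix}\le\frac{19}{20}\begin{bmatrix}1\\2\end{bmatrix}.
\]
The spectral radius is at most $19/20$, so both agents learn.

\section{Conclusion}

Conservative agents learn in a network because their Bayesian step contracts the expected odds against the real state, and linear averaging cannot undo that contraction. This proves the main theorem of \cite{liu} and supplies a rate. For agents of other types, our results give a sufficient condition and examples; we do not characterize the networks that learn.

\section*{Appendix: Proofs}

Sections A and B contain the complete proof of the main theorem. The remaining sections prove the supplementary statements.

\subsection*{A. Proof of Proposition \ref{prop:step}}

\begin{proof}
The denominator in Bayes' rule cancels in a ratio, so
\begin{equation}\label{eq:bayes}
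R\big(b_i(\mu,s)\big)=\sum_{m\ne r}\frac{\mu(\theta_m)}{\mu(\theta_r)}\cdot\frac{\ell_i^m(s)}{\ell_i^r(s)} .
\end{equation}
Multiply by $g_i(s)$, sum over $s$, and use \eqref{eq:rho}.
\end{proof}

\subsection*{B. Proof of Proposition \ref{prop:main}}

\begin{proof}
By \eqref{eq:rule}, if $\mu_{j,t}(\theta_r)>0$ and $a_{ij}>0$, then $\mu_{i,t+1}(\theta_r)>0$. This includes $i=j$, because $\ell_i^r>0$. Assumptions \ref{as:self}--\ref{as:conn} thus give $\mu_{i,t}(\theta_r)>0$ for all $i$, all $t\ge N$, and every signal history. There are finitely many histories of length $t$, so $u_{i,t}=\E R(\mu_{i,t})$ is finite for $t\ge N$.

For such $t$, the convexity of $R$ and \eqref{eq:rule} give
\begin{equation}\label{eq:convex}
R(\mu_{i,t+1})\le a_{ii}R\big(b_i(\mu_{i,t},\omega_{i,t+1})\big)+\sum_{j\ne i}a_{ij}R(\mu_{j,t}).
\end{equation}
Take expectations. The signal $\omega_{i,t+1}$ has distribution $g_i$ and is independent of $\mu_{i,t}$, so Proposition \ref{prop:step} yields
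\begin{equation}\label{eq:rec}
u_{i,t+1}\le a_{ii}\rho_i\,u_{i,t}+\sum_{j\ne i}a_{ij}\,u_{j,t}.
\end{equation}
The coefficients on the right sum to $1-a_{ii}(1-\rho_i)\le q<1$. Hence
\begin{equation}\label{eq:geom}
\max_i u_{i,t}\le q^{\,t-N}\max_i u_{i,N}\qquad(t\ge N).
\end{equation}
The non-negative series $\sum_{t\ge N}R(\mu_{i,t})$ therefore has finite expectation, and so it converges almost surely. Its terms tend to zero, which means $\mu_{i,t}(\theta_r)\to1$.
\end{proof}

\subsection*{C. Proof of Proposition \ref{prop:speed}}

\begin{proof}
Since $1-\mu(\theta_r)\le R(\mu)$, inequality \eqref{eq:geom} gives $\E e_t=O(q^t)$. For $q<\delta<1$, the series $\sum_t\delta^{-t}e_t$ has finite expectation. Almost surely, then, $e_t\le\delta^t$ for all large $t$, and so $\lambda\ge\log(1/\delta)$. Let $\delta$ decrease to $q$ along a sequence.
\end{proof}

\subsection*{D. Proofs of Propositions \ref{prop:radical} and \ref{prop:fast}}

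\begin{proof}
Consider two agents in the binary case with the same structure, self-reliance $\gamma<1$, and uniform initial beliefs. The odds start at $1$ and remain finite, so \eqref{eq:convex} holds for all $t\ge0$. Put
\[
\kappa=\sum_s g_i(s)\sqrt{\ell_i^2(s)/\ell_i^1(s)},\qquad c=\kappa+\sqrt{1-\gamma}.
\]
With two states, \eqref{eq:bayes} shows that a Bayesian step multiplies the expectation of $\sqrt R$ by $\kappa$. Take square roots in \eqref{eq:convex}, use
\[
\sqrt{\gamma x+(1-\gamma)y}\le\sqrt x+\sqrt{1-\gamma}\,\sqrt y ,
\]
and take expectations. By induction,
\begin{equation}\label{eq:root}
\E\sqrt{R(\mu_{i,t})}\le c^{\,t}\qquad(i=1,2).
\end{equation}

For $L_{(2)}$ and $\gamma=0.99$, we have $\kappa=0.8/3+0.2\cdot3=13/15$ and $c=29/30$. Summing \eqref{eq:root} over $t$ shows that $R(\mu_{i,t})\to0$ almost surely. This proves Proposition \ref{prop:radical}.

For $L_{(1)}$ and $\gamma=0.9999$, we have $\kappa=1.1\sqrt{2/3}<0.9$ and $c<0.91$. So $\sum_t0.91^{-t}\sqrt{R(\mu_{i,t})}$ has finite expectation, and $e_t=o(0.91^{2t})$ almost surely. Since $0.91^2=0.8281<5/6$, it follows that $\lambda>\log(6/5)$. Finally, $|k_i^2|=\log(6/5)$ for both agents, which gives the stated value of the right side of \eqref{eq:claimed}. This proves Proposition \ref{prop:fast}.
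\end{proof}

\subsection*{E. Proof of Proposition \ref{prop:mixed}}

\begin{proof}
Inequality \eqref{eq:rec} was derived without using $\rho_i<1$. For the vector $u_t=(u_{i,t})_i$, it reads $u_{t+1}\le Bu_t$ entrywise. As $B$ is non-negative, $u_t\le B^{t-N}u_N$. If the spectral radius of $B$ is less than one, then $\sum_nB^n$ converges. Hence $\sum_{t\ge N}u_{i,t}<\infty$, and learning follows as in Section B.

Now suppose that all $\rho_i\le1$. Then all powers of $B$ have row sums at most one, and the row of $B$ belonging to a conservative agent has sum less than one. If row $j$ of $B^n$ has sum less than one and $a_{ij}>0$, then so does row $i$ of $B^{n+1}$. By Assumptions \ref{as:self} and \ref{as:conn}, every row sum of $B^N$ is less than one. The spectral radius of $B$ is therefore less than one.
\end{proof}

\end{document}
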